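# Incremental Convex Approximation Compared with Best m-Term Approximation in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donahue, Gurvits, Darken and Sontag showed that incremental convex approximants converge at the rate $O(n^{-1+1/t})$ in spaces with modulus of smoothness of power type $t$. We replace this worst-case rate by an inequality that adapts to the target and holds in every Banach space. For each bounded set $S$ and each target, there is one sequence in $S$ whose $n$th average has error at most $(1+\delta)\sigma_m+CR_m/(\delta n)$ for all $m$ and $n$. Here $\sigma_m$ is the best $m$-term convex error and $R_m$ is a Rademacher average of $m$ elements. In a space of type $t$, an optimal rate $m^{-\alpha}$ therefore yields an incremental rate $n^{-\alpha t/(\alpha t+1)}$. The resulting exponents are sharp in every $L_p[0,1]$, even when arbitrary step sizes are allowed.

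The main ingredient is a balancing theorem. If the convex hull of $m$ vectors contains the origin, then the partial sums of some infinite sequence of these vectors are bounded by a universal multiple of the Rademacher average of the $m$ vectors.

*AMS classification:* 41A25, 41A65, 46B09

*Key words and phrases:* incremental approximation, Rademacher type, Lebesgue-type inequality, vector balancing

## 1. Introduction

A convex approximant can be built one term at a time, with no revision of earlier choices. Worst-case rates suggest that this restriction costs little in smooth spaces. They do not tell us what it costs for a target that has unusually good sparse approximants, or in a norm that has corners. This paper addresses both questions.

### 1.1. Optimal and Incremental Approximants

Throughout, $X$ is a real Banach space, $S\subset X$ is nonempty and bounded, and $f\in X$ is the target. We put $K=\sup_{g\in S}\|g-f\|$ and exclude the trivial case $K=0$. Let $\mathrm{co}_mS$ be the set of convex combinations of at most $m$ elements of $S$, and let
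$$\sigma_m=\inf\{\|h-f\| : h\in \mathrm{co}_mS\}.$$

A sequence $(f_n)$ is *incremental* if $f_1=g_1\in S$ and $f_{n+1}=(1-\lambda_n)f_n+\lambda_ng_{n+1}$, with $g_{n+1}\in S$ and $0\le\lambda_n\le1$. The choice $\lambda_n=1/(n+1)$ gives the averages
$$f_n=\frac1n\sum_{j=1}^n g_j. \tag{1.1}$$

Suppose that $f\in\overline{\mathrm{co}}\,S$ and that $X$ has modulus of smoothness of power type $t>1$. Donahue, Gurvits, Darken and Sontag (1997, Theorems 3.5 and 3.7) proved that greedily chosen averages satisfy $\|f_n-f\|=O(n^{-1+1/t})$. This extended the Hilbert space rate of Jones (1992). Assuming only Rademacher type $t$, they obtained averages with error $o(n^{-1+1/t+\epsilon})$ (their Corollary 3.13).

### 1.2. The Main Result

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs, and define
$$R_m=\sup_{g_1,\dots,g_m\in S}E\Big\|\sum_{i=1}^m\varepsilon_i(g_i-f)\Big\|,$$
where the $g_i$ need not be distinct.

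**Theorem 1.1.** *There is a universal constant $C$ with the following property. For all $X$, $S$ and $f$, and every $0<\delta\le1$, there is a sequence $(g_j)\subset S$ whose averages (1.1) satisfy*
$$\|f_n-f\|\le(1+\delta)\,\sigma_m+\frac{C}{\delta}\,\frac{R_m}{n}\qquad\text{for all } m,n\ge1. \tag{1.2}$$

In a space of type $t$ we have $R_m=O(m^{1/t})$, so
$$\|f_n-f\|=O\Big(\min_m\Big\{\sigma_m+\frac{m^{1/t}}n\Big\}\Big). \tag{1.3}$$
For $f\in\overline{\mathrm{co}}\,S$, the choice $m=n$ recovers the rate $n^{-1+1/t}$, with no smoothness assumption and no loss of $\epsilon$. The advance lies in the range $m\ll n$. The bound (1.3) has strictly smaller order whenever $\sigma_m=o(m^{-1+1/t})$, and it reaches $O(1/n)$ for $f\in\mathrm{co}\,S$. Theorem 3.4 gives a matching lower bound. Table 1 shows the outcome in $L_p$.

**Table 1.** Exponent $\beta$ in the incremental bound $O(n^{-\beta})$ in $L_p[0,1]$, for targets with $\sigma_m=O(m^{-\alpha})$. Here $\alpha>0$ is at least the entry of the first row. Every entry of the second row is best possible.

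| $p$ | $1$ | $(1,2)$ | $[2,\infty)$ | $\infty$ |
|---|---|---|---|---|
| Donahue et al. | none | $1-1/p$ | $1/2$ | none |
| Theorem 1.1 | $\frac{\alpha}{\alpha+1}$ | $\frac{\alpha p}{\alpha p+1}$ | $\frac{2\alpha}{2\alpha+1}$ | $\frac{\alpha}{\alpha+1}$ |

Our sequence is built from nearly optimal approximants, and we make no claim about running time. It is not greedy. Proposition 2.1 shows that (1.2) fails for greedy sequences.

### 1.3. Connections to Earlier Work

Greedy averaging was developed further by Temlyakov (2005), by Ivanov (2021) for general moduli of smoothness, and by Gasnikov and Temlyakov (2024) for complex spaces. These results assume uniform smoothness and give worst-case rates. The case $m=n$ of (1.2) is essentially Maurey's lemma (Pisier 1981) along a single sequence, a form in which Ivanov quotes it for spaces of type $t$.

Reis and Rothvoss (2022) improve on Maurey's bound by discrepancy methods, for one prescribed $n$. Faster rates (Siegel and Xu 2022) and comparisons with the best $m$-term error (Temlyakov 2013) are known for algorithms that recompute all coefficients at each step, under further assumptions on $S$.

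Theorem 1.1 rests on the balancing result of Theorem 2.4, which concerns vectors $v_1,\dots,v_m$ with $\sum a_iv_i=0$ for a probability vector $a$. Its closest predecessors are the following.

- For equal weights $a_i$, it follows from Chobanyan's rearrangement inequality (Chobanyan 1994). If unequal weights are simulated by repeating vectors, that bound grows with the number of repetitions.
- For arbitrary weights, the chairman assignment theorem of Tijdeman (1980) gives the bound $\sum\|v_i\|$, which uses no cancellation. This would suffice for the case $t=1$ of (1.3).
- In Euclidean space the question is the herding problem, which Harvey and Samadi (2014) treated through the Steinitz lemma. The Steinitz bounds of Banaszczyk (2012) and of Dutta, Jha and Jiang (2026) depend on the length of the sequence. A recent preprint (OpenAI 2026) removes this dependence. It leads to the bound $C\sqrt m\max\|v_i\|$, which would suffice for the Hilbert space case of (1.3).

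Theorem 2.4 gives the Rademacher bound for all weights, in every norm, and for all time.

The proof borrows the exponential potential method of discrepancy theory (Spencer 1977), a dyadic refinement in the spirit of Lévy's construction of Brownian motion, and the doubling trick of online learning. The only deep results we use are those of Talagrand (1987) and of Bednorz and Latała (2014), stated together as Theorem 2.3.

### 1.4. Contents of the Paper

Section 2 treats finite convex combinations. It begins with an example on greedy sequences (Sect. 2.1), constructs a lattice path (Sect. 2.2), and deduces the balancing theorem (Sect. 2.3). Section 3 proves Theorem 1.1, specializes it to spaces of type $t$ and to neural nets, and establishes tightness. A deterministic inequality needed in Sect. 2.2 is proved in Appendix A.

## 2. Targets in the Convex Hull

### 2.1. An Example Where Greedy Sequences Are Slow

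The rate of Donahue et al. cannot be improved for their own scheme, even if the target is the midpoint of two elements of $S$.

**Proposition 2.1.** *In $\ell_p$, $1<p\le2$, let $S=\{\pm2e_0,e_1,e_2,\dots\}$ and $f=0$, so that $\sigma_2=0$. The sequence $f_n=(e_1+\dots+e_n)/n$ has error $n^{-1+1/p}$, and each of its steps minimizes the error over all $g\in S$ and $\lambda\in[0,1]$.*

*Proof.* For every $g\in S$,
$$\|(1-\lambda)f_n+\lambda g\|^p\ge(1-\lambda)^pn^{1-p}+\lambda^p,$$
with equality for $g=e_{n+1}$. The right side is least at $\lambda=1/(n+1)$. ∎

### 2.2. A Lattice Path Close to a Ray

Counting how often each of $m$ vectors has been used gives a monotone path in $\mathbb Z^m$. We construct such a path whose deviation from a given ray satisfies prescribed subgaussian bounds at all times. We write $|\cdot|$ for the Euclidean norm.

**Lemma 2.2.** *Let $a\in(0,1]^m$. Let $(y^k)$ be a finite or countable family in $\mathbb R^m$, and let $\pi_k>0$ satisfy $\sum\pi_k\le1$. There is a coordinatewise nondecreasing map $N:\{0,1,2,\dots\}\to\mathbb Z^m$, with $N(0)=0$, such that $x(\tau)=N(\tau)-\tau a$ satisfies*
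$$\|x(\tau)\|_\infty\le3,\qquad \langle y^k,x(\tau)\rangle\le15|y^k|^2+2\log(2/\pi_k) \tag{2.1}$$
*for all $\tau$ and $k$.*

*Proof.* Given the first inequality, a coordinate with $|y^k_i|>1/2$ contributes at most $3|y^k_i|\le6|y_i^k|^2$ to the inner product. We may therefore replace such coordinates by zero and assume that $\|y^k\|_\infty\le1/2$.

*Step 1: The construction.* Define integers $q_i\ge0$ by $1\le2^{q_i}a_i<2$, and let $Q=\max q_i$. The *grid* of level $q$ consists of the nonnegative multiples of $2^q$. The closed intervals between consecutive grid points are the *cells* of level $q$. We write a cell as $J=[\tau_-,\tau_+]$ and its midpoint as $\tau_*$.

Start with $N(\tau)=\tau a$ on the grid of level $Q$, with all coordinates *inactive*. For $q=Q,Q-1,\dots,0$, perform a rounding and then, if $q>0$, a halving.

*Rounding.* The coordinates $i$ with $q_i=q$ become active. For each of them, and at each grid point, replace $N_i(\tau)=\tau a_i$ by its floor or its ceiling. The increment of $N_i$ across a cell differs from $2^qa_i$ by less than $2$, so it belongs to $\{0,1,2,3\}$. Place that many new *tokens* with label $i$ in the cell. Let $A_J$ be the set of all tokens now in $J$, and let $i(s)$ be the label of the token $s$.

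*Halving.* Give each $s\in A_J$ a sign $\varepsilon_s$. Send it to the left half of $J$ if $\varepsilon_s=1$, and to the right half otherwise. For active $i$, let $N_i(\tau_*)$ be $N_i(\tau_-)$ plus the number of tokens with label $i$ sent left. For inactive $i$, let $N_i(\tau_*)=\tau_*a_i$.

The number of tokens with an active label $i$ in a cell always equals the increment of $N_i$ across that cell. Hence a halving gives
$$x(\tau_*)=\frac{x(\tau_-)+x(\tau_+)}2+\frac12\sum_{s\in A_J}\varepsilon_se_{i(s)}. \tag{2.2}$$

Whatever choices are made, the final $N$ is integer valued and nondecreasing, and $N(0)=0$. If $\tau$ lies in the cell $[\tau_-,\tau_+]$ of level $q_i$, then $\tau_-a_i-1<N_i(\tau)<\tau_+a_i+1$. This gives $|x_i(\tau)|\le3$. It remains to make choices that ensure the second inequality in (2.1).

*Step 2: The potential.* Fix $y$ with $\|y\|_\infty\le1/2$. A token $s$ has *value* $y_s=y_{i(s)}$ and *weight* $w_s=y_s^2$. Rank the tokens by decreasing weight, breaking ties by a fixed order. The first token of a nonempty set $A$ is its *leader*. Let $W(A)$ be the total weight of the other tokens of $A$, and put $W(\emptyset)=0$. Then
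$$W(A)\le W(A\cup A')\le W(A)+\sum_{s\in A'}w_s. \tag{2.3}$$

Halving tends to reduce $W$ in both halves, but the leader always survives in one of them. We therefore keep a separate account for the leaders. Let $b_J$ and $\varepsilon_J$ be the value and the sign of the leader of $A_J$; if $A_J$ is empty, both are zero. Put $V=\Gamma=0$ on the grid of level $Q$. When $J$ is halved, define
$$d_J=V(\tau_+)-V(\tau_-),\qquad \kappa_J=\tfrac18\,(b_J^2-d_J^2)_+,$$
$$V(\tau_*)=\frac{V(\tau_-)+V(\tau_+)}2+\frac{\varepsilon_Jb_J}2,\qquad \Gamma(\tau_*)=\sum_{J'\supseteq J}\kappa_{J'}. \tag{2.4}$$
Here $u_+=\max(u,0)$, and the sum runs over the cells of level at most $Q$ that contain $J$. The values of $V$ and $\Gamma$ are never revised. Lemma A.1 shows that, for all choices,
$$\Gamma(\tau)\le8|y|^2. \tag{2.5}$$

At any stage, put $U(\tau)=\langle y,x(\tau)\rangle-V(\tau)$, and let $M$ be the sum of $y_i^2$ over the active coordinates. Let $\widehat W(\tau)$ be the maximum of $W$ over the token sets of the one or two current cells with endpoint $\tau$. Define
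$$\Phi_y(\tau)=\exp\big(U(\tau)+2\widehat W(\tau)-7M\big)+\exp\big(V(\tau)-\Gamma(\tau)\big).$$
We shall ensure that, after each rounding and each halving,
$$\sum_k\pi_k\Phi_{y^k}(\tau)\le2\quad\text{at every point of the current grid.} \tag{2.6}$$

This holds initially, since then $\Phi_y=2$. At the end it gives, for $y=y^k$,
$$U(\tau)\le7|y|^2+\log(2/\pi_k),\qquad V(\tau)\le8|y|^2+\log(2/\pi_k).$$
Adding these proves (2.1).

*Step 3: Rounding.* Let $\Delta=\sum_{q_i=q}y_i^2$. By (2.3), $\widehat W(\tau)$ increases by at most $3\Delta$, regardless of the choices at neighboring points. Also, $M$ increases by $\Delta$. The second term of $\Phi_y(\tau)$ is unchanged, and the first is multiplied by at most
$$\exp\Big(\sum_{q_i=q}y_i\xi_i-\Delta\Big),\qquad \xi_i=N_i(\tau)-\tau a_i.$$

This factor depends only on the choices at $\tau$. Round the coordinates independently, with $E\xi_i=0$. Since $|\xi_i|\le1$, the factor has expectation at most $e^{\Delta/2-\Delta}\le1$. The distribution does not depend on $y$. Summing over $k$ therefore shows that some choice at $\tau$ preserves (2.6) there.

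*Step 4: Halving.* At the old grid points only $\widehat W$ changes, and by (2.3) it cannot increase. The potential at the midpoint of $J$ depends only on the signs chosen in $J$. It therefore suffices to prove, for independent uniform signs and every $y$, that
$$E\,\Phi_y(\tau_*)\le\tfrac12\big(\Phi_y(\tau_-)+\Phi_y(\tau_+)\big), \tag{2.7}$$
where the right side is evaluated before the halving. We treat the two terms of $\Phi_y$ separately.

Number the tokens of $A_J$ as $1,2,\dots$ according to rank, and put $W=W(A_J)=\sum_{s\ge2}w_s$. Form the pairs $\{2j-1,2j\}$, leaving out the last token if their number is odd. Let $D$ be the sum of $w_{2j}$ over the pairs whose members go to different halves.

For the token set $A'$ of either half, we claim that $W(A')\le W-D$. Token $1$ is never counted in $W(A')$. If the first pair is separated, token $2$ is either absent from $A'$ or its leader, so it is not counted. Any other separated pair has a member outside $A'$, of weight at least $w_{2j}$. This proves the claim.

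By (2.2) and (2.4), we now have
$$U(\tau_*)+2\widehat W(\tau_*)\le\frac{U(\tau_-)+U(\tau_+)}2+2W+\frac Z2-2D,\qquad Z=\sum_{s\ge2}\varepsilon_sy_s.$$
The pairs are separated independently, each with probability $1/2$. Moreover $w_s\le1/4$ and $\sum_jw_{2j}\ge W/2$. Using $\cosh u\le e^{u^2/2}$, we obtain
$$Ee^Z\le e^{W/2},\qquad Ee^{-4D}=\prod_je^{-2w_{2j}}\cosh(2w_{2j})\le\prod_je^{-w_{2j}}\le e^{-W/2}.$$
The Cauchy–Schwarz inequality gives $Ee^{Z/2-2D}\le1$. Since $W\le\widehat W(\tau_\pm)$ before the halving, convexity of the exponential proves (2.7) for the first term.

For the second term,
$$Ee^{V(\tau_*)}=\frac{e^{V(\tau_-)}+e^{V(\tau_+)}}2\cdot\frac{\cosh(b_J/2)}{\cosh(d_J/2)}\le\frac{e^{V(\tau_-)}+e^{V(\tau_+)}}2\,e^{\kappa_J}.$$
Here we used $\log\cosh u-\log\cosh v\le(u^2-v^2)_+/2$, which follows from $\tanh u\le u$ for $u\ge0$. The number $\Gamma(\tau_*)$ does not depend on the signs chosen in $J$. Each endpoint of $J$ either belongs to the grid of level $Q$ or is the midpoint of a cell strictly containing $J$. Hence $\Gamma(\tau_\pm)\le\Gamma(\tau_*)-\kappa_J$, and (2.7) follows for the second term as well. ∎

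### 2.3. Bounds in an Arbitrary Norm

To pass from linear functionals to a norm we use the following known result. It is Theorem 1.1 of Bednorz and Latała (2014), combined with the majorizing measure theorem of Talagrand (1987) in the form of their inequality (1).

**Theorem 2.3.** *There is a universal constant $C_1$ with the following property. Let $\Theta\subset\mathbb R^m$ be nonempty and bounded, and let $b=E\sup_{\theta\in\Theta}\langle\theta,\varepsilon\rangle$. Then there are sets $\Theta',\Theta''$ with $\Theta\subset\Theta'+\Theta''$, and finite sets $\Theta_j\subset\mathbb R^m$ with $\#\Theta_0=1$ and $\#\Theta_j\le2^{2^j}$, such that*
$$\sup_{\theta'\in\Theta'}\|\theta'\|_1\le C_1b,\qquad \sup_{\theta''\in\Theta''}\sum_{j\ge0}2^{j/2}\min_{u\in\Theta_j}|\theta''-u|\le C_1b.$$

We can now prove the balancing theorem.

**Theorem 2.4.** *There is a universal constant $C_0\ge1$ with the following property. Let $v_1,\dots,v_m\in X$ satisfy $\sum a_iv_i=0$, where $a_i>0$ and $\sum a_i=1$. Then there is an infinite sequence of indices $i_1,i_2,\dots$ such that*
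$$\sup_n\Big\|\sum_{j=1}^nv_{i_j}\Big\|\le C_0\,E\Big\|\sum_{i=1}^m\varepsilon_iv_i\Big\|.$$

*Proof.* Let $R=E\|\sum\varepsilon_iv_i\|$, and consider the seminorm
$$P(x)=\max_{k\le m}\Big\|\sum_{i\le k}x_iv_i\Big\|.$$
Write $P(x)=\sup_{\theta\in\Theta}\langle\theta,x\rangle$, with $\Theta$ bounded and symmetric. Lévy's maximal inequality gives $b=EP(\varepsilon)\le2R$. Apply Theorem 2.3 to $\Theta$.

For each $j\ge1$, take the vectors $\pm2^{j/2}u/|u|$, where $u$ runs over the nonzero elements of $\Theta_j-\Theta_{j-1}$. There are at most $2^{2^{j+1}}$ of them. Assign to each the number $\pi=2^{-2^{j+2}}$; the sum of all these numbers is less than $1$. Lemma 2.2 provides a path $N$ such that, for all such $u$ and all $\tau$,
$$|\langle u,x(\tau)\rangle|\le2^{-j/2}|u|\,\big(15\cdot2^j+2(1+2^{j+2})\log2\big)\le22\cdot2^{j/2}|u|.$$

Let $\theta=\theta'+\theta''\in\Theta$, and let $\theta_j$ be a point of $\Theta_j$ nearest to $\theta''$. Then $\theta_j\to\theta''$, and
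$$\sum_{j\ge1}2^{j/2}|\theta_j-\theta_{j-1}|\le(1+\sqrt2)C_1b.$$
Consequently
$$|\langle\theta-\theta_0,x(\tau)\rangle|\le3C_1b+22(1+\sqrt2)C_1b\le57C_1b.$$
The point $\theta_0$ does not depend on $\theta$. Applying this bound to $\theta$ and to $-\theta$ gives $P(x(\tau))\le114C_1R$ for all $\tau$.

We list the indices in rounds $\tau=0,1,\dots$. In round $\tau$, for $i=1,\dots,m$ in turn, write the index $i$ exactly $N_i(\tau+1)-N_i(\tau)$ times. The list is infinite because $N_i(\tau)\ge\tau a_i-3$.

Let $0\le k\le m$. Since $\sum a_iv_i=0$, the partial sum reached when the indices $1,\dots,k$ have been dealt with in round $\tau$ is
$$\sum_{i\le k}x_i(\tau+1)v_i+\sum_{i>k}x_i(\tau)v_i+\sum_{i\le k}a_iv_i.$$
Its norm is at most $P(x(\tau+1))+2P(x(\tau))+\max\|v_i\|$, and $\|v_i\|\le R$ by Jensen's inequality. Every other partial sum lies on a segment between two sums of this kind. Thus we may take $C_0=342C_1+1$. ∎

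## 3. Arbitrary Targets

### 3.1. Proof of the Main Theorem

By Jensen's inequality $R_m$ is nondecreasing, and $R_1=K$. Taking all the $g_i$ equal and using Khintchine's inequality gives
$$R_m\ge K\sqrt{m/3}. \tag{3.1}$$

Let $h=\sum a_ig_i\in\mathrm{co}_mS$, with all $a_i>0$. Since $\|h-f\|\le K$,
$$E\Big\|\sum\varepsilon_i(g_i-h)\Big\|\le R_m+K\sqrt m\le3R_m.$$
By Theorem 2.4, there is a sequence of indices with
$$\sup_n\Big\|\sum_{j\le n}(g_{i_j}-h)\Big\|\le B_m:=3C_0R_m. \tag{3.2}$$

We first treat a single value of $m$. Some care is needed when $\sigma_m=0$, since the infimum need not be attained.

**Lemma 3.1.** *For every $m$ and every $\delta>0$, there is a sequence $(g_j)\subset S$ such that*
$$\Big\|\sum_{j\le n}(g_j-f)\Big\|\le(1+\delta/3)\,n\sigma_m+4B_m\qquad\text{for all }n.$$

*Proof.* If $\sigma_m>0$, apply (3.2) to an $h$ with $\|h-f\|\le(1+\delta/3)\sigma_m$.

Suppose that $\sigma_m=0$. For $k\ge1$, put $\rho_k=2^{-k}B_m$ and $H_k=(1+2^{k+1})^m$. Choose $h\in\mathrm{co}_mS$ with $\|h-f\|\le\rho_k/H_k$. The partial sums in (3.2) lie in a ball of radius $B_m$ in a space of dimension at most $m$. By comparison of volumes, such a ball contains at most $H_k$ points with mutual distances greater than $\rho_k$. So two of the sums with $0\le n\le H_k$ are within $\rho_k$ of each other.

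The terms between these two sums form a nonempty block of length at most $H_k$. The sum of $g-f$ over the whole block has norm at most $2\rho_k$. Its sum over any initial part of the block has norm at most $2B_m+\rho_k$. Concatenate the blocks for $k=1,2,\dots$. Every partial sum then has norm at most $2B_m+2\sum\rho_k=4B_m$. ∎

*Proof of Theorem 1.1.* For $k\ge0$, let $m_k$ be the largest $m$ with $R_m\le2^kK$. It exists by (3.1). Put
$$\eta_k=(1+\delta/3)\sigma_{m_k},\qquad c_k=12C_02^kK.$$
Then $\eta_k$ is nonincreasing and $\eta_k\le4K/3\le c_k$. For each $k$, Lemma 3.1 supplies a sequence whose $n$th partial sum of $g_j-f$ has norm at most $n\eta_k+c_k$.

Let *stage* $k$ consist of the first
$$L_k=\Big\lceil\frac{2c_{k+1}}{\delta\eta_k}\Big\rceil$$
terms of that sequence, and concatenate the stages. If $\eta_k=0$, stage $k$ is infinite and is the last one.

Fix $m$ and $n$. Let $k\ge0$ be least with $R_m\le2^kK$. Then $m\le m_k$, and
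$$\eta_k\le(1+\delta/3)\sigma_m,\qquad c_k\le24C_0R_m. \tag{3.3}$$
Suppose that the $n$th term belongs to stage $r$, and that $n_j$ of the first $n$ terms belong to stage $j$. Then
$$n\|f_n-f\|\le\sum_{j\le r}(n_j\eta_j+c_j).$$

We bound this sum in four parts.

- For $j<k$ we have $n_j\eta_j\le2c_{j+1}/\delta+c_j$. These terms add up to at most $(4/\delta+1)c_k$.
- The terms $n_j\eta_j$ with $j\ge k$ add up to at most $n\eta_k$.
- The terms $c_j$ with $j\le k$ add up to at most $2c_k$.
- For $k<j\le r$, stage $j-1$ has been completed, so $c_j\le(\delta/2)n_{j-1}\eta_{j-1}$. These terms add up to at most $(\delta/2)n\eta_k$.

Hence $\|f_n-f\|\le(1+\delta/2)\eta_k+7c_k/(\delta n)$. Since $(1+\delta/2)(1+\delta/3)\le1+\delta$, the estimates (3.3) give (1.2) with $C=168C_0$. ∎

### 3.2. Rates in Type t Spaces and for Neural Nets

We recall Maurey's argument. If $\xi_1,\dots,\xi_m$ are independent, finitely valued random elements of $S$ with mean $h$, symmetrization gives $E\|\sum(\xi_i-h)\|\le2R_m$. Letting $h$ tend to $f$, we get
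$$\sigma_m\le2R_m/m\qquad\text{for }f\in\overline{\mathrm{co}}\,S. \tag{3.4}$$

The space $X$ has *type* $t\in[1,2]$ with constant $T$ if $E\|\sum\varepsilon_iv_i\|\le T(\sum\|v_i\|^t)^{1/t}$ for all finite families $(v_i)$. Every space has type $1$, and $L_p$ has type $\min(p,2)$ for $p<\infty$. A modulus of smoothness of power type $t$ implies type $t$, but the converse fails (James 1978).

**Corollary 3.2.** *If $X$ has type $t$ with constant $T$, there is a sequence in $S$ whose averages satisfy*
$$\|f_n-f\|\le\min_{m\ge1}\Big\{2\sigma_m+CTK\frac{m^{1/t}}n\Big\}\qquad\text{for all }n.$$
*This one sequence has the following properties.*

1. *If $f\in\overline{\mathrm{co}}\,S$, its error is at most $(C+4)TKn^{-1+1/t}$.*
2. *If $\sigma_m=o(m^{-1+1/t})$, its error is $o(n^{-1+1/t})$.*
3. *If $\sigma_m=O(m^{-\alpha})$ with $\alpha>0$, its error is $O(n^{-\alpha t/(\alpha t+1)})$.*
4. *If $\sigma_m=0$, its error is at most $CTKm^{1/t}/n$.*

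*Proof.* Use Theorem 1.1 with $\delta=1$ and $R_m\le TKm^{1/t}$. For (1), take $m=n$ and use (3.4). For (2), take $m=\lceil cn\rceil$ with $c>0$ arbitrarily small. For (3), take $m=\lceil n^{t/(\alpha t+1)}\rceil$. Statement (4) is immediate. ∎

Because $R_m$ depends on $S$, Theorem 1.1 is also effective in spaces with no nontrivial type. Let $S$ consist of indicator functions on a set $\Omega$. Its *dual VC dimension* is the VC dimension of the family of sets $\{g\in S:g(\omega)=1\}$, $\omega\in\Omega$. It is finite, for example, for Heaviside neurons on a Euclidean space.

**Corollary 3.3.** *Let $S$ have dual VC dimension at most $d$, where $d\ge1$, and let $f$ belong to the uniform closure of $\mathrm{co}\,S$. There is a sequence in $S$ whose averages satisfy*
$$\|f_n-f\|_{\sup}\le\min_{m\ge1}\Big\{2\sigma_m+C'\frac{\sqrt{dm}}n\Big\}\le C''\sqrt{d/n}\qquad\text{for all }n,$$
*where $C'$ and $C''$ are universal.*

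*Proof.* Lemma 4.4 of Donahue et al. (1997), applied to point masses, gives $E\|\sum_{i\le m}\varepsilon_ig_i\|_{\sup}\le C_2\sqrt{dm}$ with $C_2$ universal. Since $\|f\|_{\sup}\le1$, we have $R_m\le(C_2+1)\sqrt{dm}$. Now apply Theorem 1.1 and (3.4). ∎

Theorem 4.5 of Donahue et al. gives the bound $\sqrt{d/n}$ for optimal approximants only.

### 3.3. Tightness of the Bounds

The estimate (1.3) has the right order at every $n$, in the sense of mean error, and for general decay of the optimal error. Allowing arbitrary step sizes $\lambda_n$ does not improve it.

**Theorem 3.4.** *Let $1\le t\le2$. Let $(s_m)$ be positive and nonincreasing, with $s_m\to0$ and $s_m\le m^{-1+1/t}$. There is a set $S$ in the ball of radius $3$ of $\ell_t$ such that, for $f=0$, we have $\sigma_m\le s_m$ for all $m\ge2$, while every incremental sequence satisfies*
$$\frac1n\sum_{j=1}^n\|f_j-f\|\ge\frac1{54}\min_{m\ge2}\Big\{s_m+\frac{m^{1/t}}n\Big\}\qquad\text{for all }n. \tag{3.5}$$

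*Proof.* Label the unit vectors of $\ell_t$ as $e_0$ and $e_{m,i}$, where $m\ge2$ and $1\le i\le m$. Let $S$ consist of the vectors
$$g_{m,i}=s_me_0+e_{m,i}-\frac1m\sum_{j=1}^me_{m,j}.$$
Their norms lie between $1/2$ and $3$. The average of $g_{m,1},\dots,g_{m,m}$ is $s_me_0$, so $\sigma_m\le s_m$.

Fix $n$, and let $\mathcal E$ be the left side of (3.5). Fix an integer $1\le l\le n$, and call $g_{m,i}$ *large* if $m\ge2l$.

Suppose that $z$ is a nonnegative combination of at most $l$ elements of $S$, and let $\nu$ be the total coefficient of the large ones. Add up the coordinates $(m,i)$ of $z$ for which $g_{m,i}$ is large and occurs in $z$. For each $m$, at most half of the $m$ coordinates are involved, so the sum is at least $\nu/2$. Hölder's inequality gives
$$\nu\le2l^{1-1/t}\|z\|. \tag{3.6}$$

The incremental recursion expresses $f_j$ as a convex combination of $g_1,\dots,g_j$. Let $\mu_j$ be the total coefficient of the large elements, and put $f_j=0$ and $\mu_j=0$ for $j\le0$. We have $f_j=cf_{j-l}+z$, with $0\le c\le1$ and $z$ as above. By (3.6),
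$$\mu_j\le\mu_{j-l}+2l^{1-1/t}\big(\|f_j\|+\|f_{j-l}\|\big).$$
Iterating, we obtain
$$\mu_j\le4l^{1-1/t}\sum_{i\le j,\ i\equiv j\ (\mathrm{mod}\ l)}\|f_i\|.$$
Each $i\ge1$ occurs for at most $\lceil n/l\rceil\le2n/l$ values of $j\le n$. Thus the mean of $\mu_1,\dots,\mu_n$ is at most $8nl^{-1/t}\mathcal E$.

On the other hand, the coordinate $e_0$ shows that $\|f_j\|\ge s_{2l}(1-\mu_j)$. Averaging over $j$ gives $1\le\mathcal E/s_{2l}+8nl^{-1/t}\mathcal E$, and so
$$\mathcal E\ge\tfrac19\min\{s_{2l},\,l^{1/t}/n\}. \tag{3.7}$$

Let $l_*$ be the least positive integer with $s_{2l_*}\le l_*^{1/t}/n$. The hypothesis on $(s_m)$ implies that $l_*\le n$. Taking $m=2l_*$ shows that the minimum in (3.5) is at most $3l_*^{1/t}/n$. If $l_*=1$, we use $\mathcal E\ge\|f_1\|/n\ge1/(2n)$. Otherwise, (3.7) with $l=l_*-1\ge l_*/2$ gives $\mathcal E\ge l_*^{1/t}/(18n)$. In both cases (3.5) follows. ∎

Take $s_m=m^{-\alpha}$, with $\alpha>0$ and $\alpha\ge1-1/t$. The right side of (3.5) has order $n^{-\beta}$, where $\beta=\alpha t/(\alpha t+1)<1$. Therefore no incremental sequence has error $o(n^{-\beta})$.

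The space $L_p[0,1]$ contains an isometric copy of $\ell_p$ for $1\le p\le2$, of $\ell_2$ for $2\le p<\infty$, and of $\ell_1$ for $p=\infty$. Together with Corollary 3.2, this establishes the second row of Table 1 and its sharpness.

## A. An Inequality for the Leaders

We prove (2.5), using the notation of Sect. 2.2. The point is that $d_J$ approaches $b_J$ geometrically as long as the leader stays the same.

**Lemma A.1.** *Let $J_0\supset J_1\supset\dots\supset J_r$ be cells, where $J_0$ has level $Q$ and each later cell is a half of its predecessor. Write $b_j=b_{J_j}$ and $d_j=d_{J_j}$. For all choices of roundings and signs,*
$$\sum_{j=0}^r(b_j^2-d_j^2)_+\le60|y|^2.$$

*Proof.* We have $d_0=0$. By (2.4),
$$d_{j+1}=(d_j\pm b_j)/2, \tag{A.1}$$
with the plus sign if the leader of $J_j$ is sent to $J_{j+1}$.

Divide $\{0,\dots,r\}$ into *runs*: maximal intervals on which the leader is the same token, or on which all cells are empty. For a given run, let $b$ be the common value of $b_j$, and let $d$ be the first value of $d_j$.

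By (A.1), the difference $b-d_j$ is halved at each step within the run. Since $b^2-d_j^2\le2|b|\,|b-d_j|$, the run contributes at most
$$4|b|\,|b-d|\le6b^2+2d^2.$$

If the run has length $l$ and the next run starts with the value $d'$, then (A.1) gives $|d'|\le2^{-l}|d|+(1-2^{-l})|b|$. By convexity, $d'^2\le d^2/2+b^2$. The first run has $d=0$, so summing over the runs yields $\sum d^2\le2\sum b^2$. The sum in the lemma is therefore at most $10\sum_{\text{runs}}b^2$.

Consider a run of nonempty cells that starts at $J_j$ with leader $s$. If $s$ was created in $J_j$, charge $b^2=w_s$ to the creation of $s$. Otherwise $s$ was present in $J_{j-1}$, where a different token $s'$ was the leader. Then $s'$ outranks $s$, so $w_{s'}\ge w_s$ and $s'$ is absent from $J_j$. In this case, charge $b^2$ to the departure of $s'$ from the chain of cells.

Each token is created once and departs at most once, so it is charged at most twice its weight. At most three tokens with label $i$ ever appear in the chain, namely those created in its cell of level $q_i$. Hence $\sum_{\text{runs}}b^2\le6|y|^2$. ∎
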